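# A Short Proof of the Zero-Variance Baseline Theorem for Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling makes each iteration of a game-solving algorithm cheap, but it adds noise to the values that the algorithm learns from. Davis, Schmid, and Bowling showed that this noise can be removed. Under public outcome sampling, their predictive baseline is exact below any history whose outcomes have all been seen, and the sampled values there have zero variance. We prove their theorem with a single induction on the game tree. The equation that sets a baseline entry stays true until that entry is next visited, and it is the same equation that defines expected utility. The proof needs no auxiliary utility function and no reach probabilities, and it allows arbitrary initial baseline values.

## 1 Introduction

*Extensive-form games (EFGs)* describe sequential decisions by players who hold private information. A standard way to solve two-player zero-sum EFGs is *Counterfactual Regret Minimization (CFR)* [9], which repeatedly evaluates a strategy and adjusts it. *Monte Carlo CFR (MCCFR)* [4] saves time by evaluating only a random part of the tree. Its estimates can be noisy, and Schmid et al. [5] reduced the noise by correcting them with stored predictions called *baselines*.

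A baseline equal to the true expected utility gives exact estimates, but the true utility moves whenever the strategy does. The main theorem of Davis, Schmid, and Bowling [2, Theorem 3] says that their *predictive baseline* keeps up with it under *Public Outcome Sampling (POS)*, once the relevant outcomes have been sampled.

Their proof maintains a formula for each baseline entry as a sum over an entire subtree, valid at every stage of training. In this paper we show that no such formula is needed. It is enough to relate each entry to its children at the one time of interest, and this relation can be read off from the entry's last update. One induction then gives both the exactness of the baseline and the vanishing of the variance. The argument relies on no outside results.

## 2 Background

We follow the notation of [2]. An EFG has a finite tree $H$ of *histories*. The actions at $h$ form the set $A(h)$, and action $a$ leads to the child $ha$. We write $h\sqsubseteq g$ when $h$ is a prefix of $g$, allowing equality. The leaves form the set $Z$ of *terminal histories*, and $Z[h]=\{z\in Z: h\sqsubseteq z\}$. The payoff to the first player at $z$ is $u(z)$.

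A *strategy profile* $\sigma$ gives a distribution $\sigma(h,\cdot)$ on $A(h)$ at each nonterminal history. The distribution is fixed where chance acts. Elsewhere it depends only on the acting player's *information set*, which consists of the histories that this player cannot tell apart from $h$. *Expected utilities* are given by

$$
u(h|\sigma)=\begin{cases}u(h)&\text{if }h\in Z,\\[2pt] \sum_{a\in A(h)}\sigma(h,a)\,u(ha|\sigma)&\text{otherwise.}\end{cases}\tag{1}
$$

MCCFR produces profiles $\sigma^1,\sigma^2,\dots$ by storing regrets at each information set and converting them to action probabilities by a fixed rule. Iteration $t$ changes regrets only at information sets that it visits, so $\sigma^{t+1}$ agrees with $\sigma^t$ at all others. We need nothing else about the regret update. In particular, the variant CFR+ is covered.

## 3 Public Outcome Sampling

In the setting of [2, Appendix E], the histories are partitioned into *public states*, and every information set lies within one of them. Let $S(h)$ be the public state of $h$. The public states form a rooted tree in which $S(ha)$ is a child of $S(h)$, and the leaves of this tree partition $Z$.

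On iteration $t$, POS draws a path from the root of the public tree to a leaf $Z^t$, stepping from $S$ to $S'$ with probability $q^t(S,S')$. It visits all histories in the public states on this path. We call these histories *sampled*, and write $\mathrm{samp}^t(h)$ for the event that $h$ is one of them. Every prefix of a sampled history is sampled.

### 3.1 Baselines in POS

A baseline stores a number $b^t(h,a)$ for each history and action. The pair $(h,a)$ identifies the child $ha$, so we also write this number as $b^t(ha)$. For uniformity we give the root an entry too, although the algorithm never reads it. The initial values $b^1$ are arbitrary.

**Baseline-corrected values.** We abbreviate the estimates $\hat u_b(\,\cdot\,|\sigma^t,Z^t)$ of [2] to $\hat u^t(\cdot)$. A sampled terminal history has $\hat u^t(z)=u(z)$. A sampled nonterminal history has

$$
\hat u^t(h,a)=\begin{cases}b^t(ha)+\dfrac{\hat u^t(ha)-b^t(ha)}{q^t(S(h),S(ha))}&\text{if }ha\text{ is sampled},\\[8pt] b^t(ha)&\text{otherwise,}\end{cases}\tag{2}
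$$

$$
\hat u^t(h)=\sum_{a\in A(h)}\sigma^t(h,a)\,\hat u^t(h,a).\tag{3}
$$

These are the values used to update the regrets.

**Predictive baseline.** On its way back up the path, the algorithm refreshes the entry of each sampled history from the new strategy and the new entries of its children:

$$
b^{t+1}(h)=\begin{cases}u(h)&\text{if }h\text{ is sampled and terminal},\\[2pt] \sum_{a\in A(h)}\sigma^{t+1}(h,a)\,b^{t+1}(ha)&\text{if }h\text{ is sampled and nonterminal},\\[2pt] b^t(h)&\text{if }h\text{ is not sampled.}\end{cases}\tag{4}
$$

This is the update in Algorithm 4 of [2]. Appendix A matches the two notations.

**Unsampled histories.** If $h$ is not sampled, then no child of $h$ is sampled, and neither is any history in its information set. The definitions therefore give:

> **(U)** An iteration that does not sample $h$ leaves $b(h)$, $\sigma(h,\cdot)$, and every $b(ha)$ unchanged.

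This is where public sampling matters. If only one trajectory of histories were visited, $\sigma(h,\cdot)$ could change through a visit to another history in the same information set.

### 3.2 Zero-variance baseline

We can now state the theorem of Davis et al. The variance is over the draw on iteration $t$, with the earlier iterations held fixed.

**Theorem 1.** *Run MCCFR with POS and the predictive baseline, from any initial baseline values. If $Z[h]\subseteq\bigcup_{\tau<t}Z^\tau$, then*

$$
b^t(h,a)=u(ha|\sigma^t)\quad\text{for all }a\in A(h),
\qquad
\mathrm{Var}_{Z^t}\!\left[\hat u^t(h)\,\middle|\,\mathrm{samp}^t(h)\right]=0.
$$

The reason is that each visit to a history makes the baseline satisfy recursion (1) there, and by (U) nothing disturbs this between visits. So the baseline equals the expected utility throughout a fully visited subtree, and every correction in (2) is zero. Appendix B gives the complete proof.

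Davis et al. also remark that a correct initialization removes the need to wait for outcomes to be sampled. The same proof covers this case.

**Corollary 1.** *If $b^1(g)=u(g|\sigma^1)$ for every history $g$, then the conclusions of Theorem 1 hold for all $h$ and all $t\ge1$.*

## 4 Related Work

The algorithm and the theorem are due to Davis et al. [2], and theirs is the only earlier proof we know. Our comparison and numbering refer to the July 2019 arXiv version. That proof defines a time-dependent utility that is zero at outcomes not yet seen. An induction on height expands the predicted values as reach-weighted sums of this utility (their Lemma 4). An induction on time, starting from $b^1=0$, shows that the baseline keeps this form (their Lemma 5). The step from an exact baseline to zero variance rests on a third induction, given for outcome sampling (their Lemma 1).

Property (U) is a one-level version of their observation that an unsampled subtree does not change. Our contribution is to apply it to the update equation itself, from the last visit onward. This removes the auxiliary utility and both expansion lemmas, and the rest fits into one induction.

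The cancellation of corrections under an exact baseline goes back to the oracle baseline of Schmid et al. [5, Lemma 3]. Fan and Farina [3] use a similar cancellation for an exact critic in self-play reinforcement learning. In Lazy-CFR, Zhou et al. [8] exploit the fact that a stored value needs recomputing only after a strategy below it has changed.

Update (4) is an Expected Sarsa backup [7] with step size one, applied from the leaves upward. DREAM [6] trains a neural baseline with Expected Sarsa targets. Keeping a local equation true by recomputing it along a path to the root is also the textbook way to maintain augmented search trees [1, Section 14.2].

## 5 Conclusion

We proved the zero-variance theorem by checking that the predictive baseline and the expected utility obey the same recursion. The proof holds for each run separately, and it never uses the values of the sampling probabilities, the form of the regret update, or the zero-sum assumption. It therefore applies to adaptive choices of $q^t$, to each player's payoff in a multiplayer game, and to any learning rule that changes the strategy only in sampled public states.

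# Appendices

## A The predictive update

This appendix confirms that (4) is the update studied in [2]. For each sampled history $h$, their Algorithm 4 returns a predicted value $p(h)$, written there as $\hat u_b(h|\sigma^{t+1},Z^t)$. The parent stores this value as the new entry $b^{t+1}(h)$, and the entries of unsampled histories are left alone.

If $h$ is terminal, then $p(h)=u(h)$. Otherwise $p(h)$ is the $\sigma^{t+1}(h,\cdot)$-average of one number per action. That number is $b^{t+1}(ha)$ if $ha$ is sampled, and $b^t(ha)=b^{t+1}(ha)$ if it is not. This is exactly (4).

The shorthand in equation (8) of [2] might instead be read as computing $p$ from (2) and (3), with the new strategy but the *old* baseline. Neither their pseudocode nor their proof does this, and the theorem would be false under that reading. For example, let the root's only action lead to a chance history $g$ with two equally likely public outcomes, both paying 1. Take $b^1=0$ and uniform sampling, and suppose the first two iterations draw different outcomes. That reading gives $b^3(g)=\frac12\cdot1+\frac12\cdot2=\frac32$, whereas (4) gives the true value 1.

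## B Proof of Theorem 1

Fix a run of the algorithm through iteration $t$, and write $v(g)=u(g|\sigma^t)$.

Every $g\sqsupseteq h$ is a prefix of some member of $Z[h]$, so it was sampled before iteration $t$. Let $s$ be the last iteration before $t$ that sampled $g$. By (U), the quantities $b(g)$, $\sigma(g,\cdot)$, and $b(ga)$ are the same at time $t$ as at time $s+1$. The assignment (4) made on iteration $s$ therefore says that

$$
b^t(g)=\begin{cases}u(g)&\text{if }g\in Z,\\[2pt] \sum_{a\in A(g)}\sigma^t(g,a)\,b^t(ga)&\text{otherwise.}\end{cases}\tag{5}
$$

We show by induction on the height of $g\sqsupseteq h$ that

$$
b^t(g)=v(g),\qquad\text{and}\qquad \hat u^t(g)=v(g)\ \text{ if }g\text{ is sampled on iteration }t.\tag{6}
$$

If $g$ is terminal, all of these values equal $u(g)$. Otherwise, assume (6) for the children of $g$. Then (5) and (1) give

$$
b^t(g)=\sum_{a\in A(g)}\sigma^t(g,a)\,v(ga)=v(g).
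$$

Suppose also that $g$ is sampled on iteration $t$. Each sampled child has $\hat u^t(ga)=v(ga)=b^t(ga)$, so both cases of (2) give $\hat u^t(g,a)=v(ga)$. By (3) and (1), $\hat u^t(g)=v(g)$. This proves (6).

Applying (6) to the children of $h$ gives $b^t(h,a)=u(ha|\sigma^t)$. Applying it to $h$ shows that $\hat u^t(h)=u(h|\sigma^t)$ for every draw $Z^t$ that samples $h$. This number is fixed before the draw, so the conditional variance is zero. ∎

## C Proof of Corollary 1

Appendix B uses the hypothesis on $Z[h]$ only to obtain (5). If $g$ was sampled before iteration $t$, then (5) follows from its last visit as before. If it was not, then (5) holds at time 1 by the initialization and (1), and it still holds at time $t$ by (U). Thus (5) holds at every history, and the rest of Appendix B applies unchanged. ∎
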